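# Sharp minimax exponents for the average intercept in Gaussian-design Tobit regression with latent subgroups

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper quantifies the cost of unknown subgroup memberships in a Tobit model with $p$ covariates and an $s$-sparse slope. Covariates and errors are standard normal, memberships are independent of both, and the target is the average intercept. For $K$ bounded intercepts its mean squared error is $O(1/n)$ without censoring, and $O(K/n)$ if the memberships and the slope are known. With censoring and unknown memberships together, we show that the minimax risk is

$$n^{-1}\{\lambda^2+o(1)\}^{\min(2K,\ \log n/\log\log n)}$$

as $n,K\to\infty$, provided $s\log(np)=O(\sqrt n)$. The constant $\lambda$ depends only on the smallest admissible slope norm $\tau$ and exceeds one exactly when $\tau<1$. It equals 3 when $\tau=0$, which gives a growth factor of 81 per subgroup. For sub-Gaussian intercepts with parameter $v$, with $K\ge C_0\log n$ and $s\log(np)=o(n)$, the risk is $n^{-\omega+o(1)}$. Here $\omega$ is a harmonic measure, and $\omega<1$ exactly when $\tau^2<1+v$. Without covariates and with no limit on $K$, the same two rates give the minimax empirical Bayes regret for the vector of intercepts.

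**KEYWORDS** Tobit model; subgroup analysis; minimax lower bound; empirical Bayes; harmonic measure

## 1. Introduction

Subgroup analysis looks for unobserved groups of subjects with different regression parameters. Ma and Huang (2017) gave each subject its own intercept and fused the intercepts with a concave penalty. When the response is recorded only above a detection limit, the standard description is the Tobit model (Tobin, 1958), whose sparse high-dimensional version was studied by Jacobson and Zou (2023).

Zhang, Wang and Zhang (2024) combined these two settings. Their Theorem 4.1 states that the oracle estimator, which knows the memberships and the active covariates, is root-$n$ consistent. Their Theorem 4.2 states that it is a local minimizer of their criterion with probability tending to one. Neither theorem explicitly limits the number $K$ of subgroups. The natural improvement would be an estimator, computed from the data alone, that does about as well as the oracle.

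Results on normal mixtures make this seem plausible. Without censoring, the average intercept is estimated by a sample mean. The whole vector of intercepts can be estimated with regret $\mathrm{polylog}(n)/n$ for bounded or sub-Gaussian priors (Jiang & Zhang, 2009; Polyanskiy & Wu, 2021; Chen & Wu, 2026). For mixtures seen through a bounded window, Tai and Aragam (2023) estimated the parameters to accuracy $\varepsilon$ from $C_K\varepsilon^{-O(K)}$ observations, without determining the cost of censoring. Greenshtein and Ritov (2026) studied likelihood estimation of means of latent variables under censoring. When the error law is unrestricted, intercepts are identified through extreme covariate values, and rates depend on relative tail thickness (Andrews & Schafgans, 1998; Khan & Tamer, 2010).

This paper determines how far the improvement is possible for the simplest summary of the intercepts, their average. With centred covariates this is the latent mean response, such as the mean log viral load. When the covariate signal can be weaker than the noise, its risk grows exponentially in $K$, even for balanced and separated groups. We find the exact base of this growth and the point at which it stops. For sub-Gaussian intercepts we find the exact polynomial exponent. To our knowledge, these rates and the accompanying regret bounds are new.

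The main step is a transform that turns the statistical problem into analytic continuation from two lemniscate lobes. Its kernel is a Mittag-Leffler function, and such transforms are classical (Dzhrbashyan, 1966). Complex analysis has been used to obtain minimax exponents by Polyanskiy et al. (2017), and polynomial extrapolation was analysed by Demanet and Townsend (2019). Our use of Gauss quadrature and Lemma A.1 follow Wu and Yang (2020).

Section 2 gives the model and the transform, and Section 3 describes the estimator. Section 4 states the results and Section 5 concludes. The proofs are in the Appendix.

## 2. Model and method

### 2.1. Model setting

We observe $n$ independent pairs $(x_i,y_i)$ with

$$y_i=\max(0,\ \mu_i+x_i^\top\beta+\epsilon_i),\qquad d_i=I(y_i>0),\tag{1}$$

where $x_i\sim N(0,I_p)$, $\epsilon_i\sim N(0,1)$ and $\mu_i\sim G$ are independent. The atoms of $G$ are the subgroup intercepts. For fixed $0\le\tau\le\bar\tau$ and for $1\le s\le p$, the slope belongs to

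$$\mathcal B=\{\beta:\ \|\beta\|_0\le s,\ \tau\le\|\beta\|_2\le\bar\tau\}.$$

Fix $M>0$, $v>0$ and $L>1$. We consider two classes of laws with at most $K$ atoms, where $K=\infty$ allows arbitrary laws:

- $\mathcal P_K$ contains those supported on $[-M,M]$;
- $\mathcal Q_K$ contains those with $\int e^{\mu^2/(2v)}dG\le L$.

For $\mathcal P_K$ we use the convention $v=0$. In both cases we put $\rho=v/(1+v)$.

Let $m(G)=\int\mu\,dG$, and let $\mu_i^B=E(\mu_i\mid x_i,y_i)$ be the Bayes rule for known $(G,\beta)$. The minimax risk and regret over a class $\mathcal C$ are

$$R_n(\mathcal C)=\inf_{\hat m}\sup_{G\in\mathcal C,\,\beta\in\mathcal B}E\{\hat m-m(G)\}^2,$$

$$\mathrm{Reg}_n(\mathcal C)=\inf_{\hat\mu}\sup_{G\in\mathcal C,\,\beta\in\mathcal B}\frac1n\sum_{i=1}^nE\{(\hat\mu_i-\mu_i)^2-(\mu_i^B-\mu_i)^2\}.$$

### 2.2. Method

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a finite signed measure $\nu$, put $f_\nu(r)=\int\phi(r-\mu)\,d\nu$ and $F_\nu=f_\nu/\phi$. Define

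$$J(z)=\int_0^\infty te^{zt-t^2/2}dt,\qquad H_\nu(w)=\int J(\mu w)e^{-\mu^2/2}\,d\nu(\mu).$$

We have $|J(z)|\le1$ for $\operatorname{Re}z\le0$, and $J(z)-J(-z)=\sqrt{2\pi}\,ze^{z^2/2}$. This gives the first bound below, and completing the square gives the second for $v>0$:

$$|J(z)|\le1+\sqrt{2\pi}|z|e^{\operatorname{Re}(z^2)/2},\qquad |F_\nu(r)|\le e^{\rho r^2/2}\int e^{\mu^2/(2v)}d|\nu|.\tag{2}$$

For linear combinations $\nu$ of laws in our classes, $H_\nu$ is therefore analytic on

$$D=\{w:\operatorname{Re}(w^2)<1/\rho\},$$

which is the whole plane when $v=0$. Four identities will be used:

$$H_\nu(1)-H_\nu(-1)=\sqrt{2\pi}\,m(\nu),\tag{3}$$

$$\int_{-1}^1H_\nu(w)(1-w^2)^{-1/2}dw=\pi\,\nu(\mathbb R),\tag{4}$$

$$w^2H_\nu(w)=\int_0^\infty F_\nu(\pm r)\,re^{-r^2/(2w^2)}dr\quad\text{if }\pm\operatorname{Re}w>0,\ \operatorname{Re}(w^{-2})>\rho,\tag{5}$$

$$H_\nu(w)=\sum_{j\ge0}\frac{q_j(\nu)}{\gamma_j}w^j,\qquad q_j(\nu)=\int\mu^je^{-\mu^2/2}d\nu,\quad\gamma_j=E|\epsilon_1|^j.\tag{6}$$

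Identity (3) follows from the formula for $J(z)-J(-z)$. For (4), polar coordinates give $\int_0^\pi J(\mu\cos\theta)\,d\theta=\pi e^{\mu^2/2}$. Identity (5) is a change of variable for real $w$ and extends analytically. Finally, (6) holds for $|w|^2<1/\rho$ because $J(z)=\sum_jz^j/\gamma_j$.

A residual $\mu_i+\epsilon_i$ equal to $r$ is uncensored with probability $\Phi(r/\|\beta\|_2)$, so (5) can be estimated by inverse probability weighting. The variance is finite inside the two lobes

$$\Lambda_\pm=\{0\}\cup\{w:\pm\operatorname{Re}w>0,\ \operatorname{Re}(w^{-2})\ge a_\pm\},\qquad a_+=\frac{1+\rho}2,\quad a_-=a_++\frac1{2\tau^2}.$$

When $\tau=0$ we take $a_-=\infty$ and $\Lambda_-=\{0\}$. The set $\Lambda=\Lambda_+\cup\Lambda_-$ is compact and star-shaped, and it lies in $D\cap\{|w|\le\sqrt2\}$. It always contains $1$. It contains $-1$ exactly when $a_-\le1$, that is, when $\tau^2\ge1+v$. Otherwise (3) requires continuing $H_G$ from $\Lambda$ to $-1$.

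## 3. Estimation algorithm

Fix $\kappa\in(\sqrt{a_+},1)$ and write $\|h\|_\kappa=\sup_{w\in\kappa\Lambda\setminus\{0\}}|w^6h(w)|$. Choose $\rho_1\in(\rho,1)$ with $\rho_1-\rho<1-\kappa$ and, if $v>0$, with $\kappa^2\rho_1<\rho$. Put $v_1=\rho_1/(1-\rho_1)$.

**Algorithm 1.** Split the sample into three parts of nearly equal size.

1. On the first part, average $x_iy_i$ and keep the $s$ entries of largest absolute value. Normalize the result to a unit vector $\hat{\mathbf e}$, chosen arbitrarily if the result is zero. Put $t_i=x_i^\top\hat{\mathbf e}$.
2. On the second part, compute $\hat b=\sum t_iy_i/\sum d_i$ with $0/0=0$, and truncate it to $[-\bar\tau,\bar\tau]$.
3. On the third part, put $\hat r_i=y_i-\hat bt_i$. For $\pm\operatorname{Re}w>0$, let $w^2\hat H(w)$ be the average of
$$S_i(w)=\sqrt{2\pi}\,d_iI(\pm\hat r_i>0)\,\frac{|\hat r_i|\exp\{-(w^{-2}-1)\hat r_i^2/2\}}{\Phi(\hat r_i/|\hat b|)}.$$
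4. Let $\hat G$ minimize $\|\hat H-H_{G'}\|_\kappa$ to within $1/n$. In the bounded case $G'$ ranges over $\mathcal P_K$. In the sub-Gaussian case it ranges over all laws with $\int e^{\mu^2/(2v_1)}dG'\le2L$. Return $m(\hat G)$.

Restricting Step 4 to a countable dense subset makes $\hat G$ measurable.

Put $\varsigma^2=\|\beta\|_2^2-(\hat{\mathbf e}^\top\beta)^2$ and $G^*=G*N(0,\varsigma^2)$. The part of the slope missed in Step 1 only changes $G$ to $G^*$, which has the same mean.

**Proposition 3.1:** *Suppose $s\log(np)=o(n)$. For large $n$, uniformly over $\beta\in\mathcal B$ and over $G$ in $\mathcal P_\infty$ or $\mathcal Q_\infty$, there is an event $\mathcal A$ with $P(\mathcal A^c)\le C/n$ such that $\varsigma^2\le Cs\log(np)/n$ on $\mathcal A$ and*

$$E\{\|\hat H-H_{G^*}\|_\kappa^2\,I(\mathcal A)\}\le C/n.$$

## 4. Theoretical properties

In the bounded case, let $g$ be the Green function of $\mathbb C\setminus\Lambda$ with pole at infinity, extended by zero on $\Lambda$. In the sub-Gaussian case, let $u(w)$ be the harmonic measure of $\Lambda$ in $D\setminus\Lambda$, extended by one on $\Lambda$. Equivalently, $u(w)$ is the probability that planar Brownian motion started at $w$ meets $\Lambda$ before leaving $D$. Define

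$$\lambda=\lambda(\tau)=e^{g(-1)},\qquad\omega=\omega(v,\tau)=u(-1).$$

### 4.1. Technical conditions

**(C1):** Model (1) holds with $\beta\in\mathcal B$. The constants $M,v,L,\tau,\bar\tau$ are fixed, while $p,s,K$ may depend on $n$.

**(C2):** The class is $\mathcal P_K$, and $s\log(np)=O(\sqrt n)$.

**(C3):** The class is $\mathcal Q_K$, and $s\log(np)=o(n)$.

The growth conditions on $s$ and $p$ are used only for the upper bounds. All lower bounds hold even when $\beta$ is a known vector of norm $\tau$.

### 4.2. Theoretical results

**Theorem 4.1:** *Suppose (C1) and (C2) hold, and put $k=\min(2K,\ \log n/\log\log n)$.*

*(i) As $\min(n,K)\to\infty$,*

$$\{nR_n(\mathcal P_K)\}^{1/k}\to\lambda^2.$$

*Moreover, $\lambda(0)=3$, and $\lambda(\tau)>1$ if and only if $\tau<1$.*

*(ii) Let $\tau<1$ and $1<\lambda_0<\lambda$. There is $K_0$ such that, for every fixed $K\ge K_0$, every $G^\circ\in\mathcal P_K$ and every weak neighbourhood $V$ of $G^\circ$ in $\mathcal P_K$,*

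$$\liminf_{n\to\infty}nR_n(V)\ge\lambda_0^{4K}.$$

For $\tau=0$, the risk is thus $\{81+o(1)\}^K/n$ until $K$ reaches $\log n/(2\log\log n)$. Part (ii) applies to $K$ equally spaced intercepts with equal weights, so fixed separation and balance do not remove the loss.

**Remark:** Neither censoring nor latent membership causes this loss alone. Without censoring, the sample mean has risk $O(1/n)$ for every $K$.

With censoring, suppose the memberships and $\beta$ are known. The map $\mu\mapsto E(y\mid\mu)$ has derivative bounded below on $[-M,M]$. Inverting it at the mean response of a group of size $n_j$, with truncation to $[-M,M]$, estimates that group's intercept with mean squared error $O(1/n_j)$. Averaging the fitted intercepts over subjects gives risk $O(K/n)$.

**Theorem 4.2:** *Suppose (C1) and (C3) hold. There is $C_0=C_0(v)$ such that, if $C_0\log n\le K\le\infty$,*

$$R_n(\mathcal Q_K)=n^{-\omega+o(1)}.$$

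*Moreover, $\omega<1$ if and only if $\tau^2<1+v$. If $\tau^2>1+v$, the risk is of exact order $1/n$.*

The last result concerns the vector of intercepts, whose error is a main criterion in the simulations of Zhang et al. (2024).

**Theorem 4.3:** *Suppose (C1) holds.*

*(i) If $\tau^2<1+v$, the lower bounds in Theorems 4.1 and 4.2 hold, for the same ranges of $K$, with $\mathrm{Reg}_n$ in place of $R_n$.*

*(ii) If $\beta=0$ is known, then*

$$\mathrm{Reg}_n(\mathcal P_\infty)=n^{-1}9^{\{1+o(1)\}\log n/\log\log n},\qquad \mathrm{Reg}_n(\mathcal Q_\infty)=n^{-\omega(v,0)+o(1)}.$$

Since $\omega(v,0)<1$ for every $v>0$, censoring at zero changes the total regret $n\,\mathrm{Reg}_n$ for sub-Gaussian priors from polylogarithmic to polynomial.

## 5. Conclusion

In model (1), oracle accuracy for the average intercept is out of reach when there are many subgroups and the covariate signal can be weak. The size of the gap is given by a Green function for bounded intercepts, and the rate for sub-Gaussian intercepts is given by a harmonic measure.

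The lower bounds remain valid in any larger model, including one with unknown error variance. The upper bounds use the known variance and the Gaussian design, and we make no claim about the computing time of Step 4. The matching regret bounds are proved only for $\beta=0$ and unrestricted $K$.

## References

Andrews, D. W. K., & Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. *Review of Economic Studies*, 65, 497–517.

Chen, J., & Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Demanet, L., & Townsend, A. (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 297–331.

Dzhrbashyan, M. M. (1966). *Integral transforms and representations of functions in the complex domain*. Nauka.

Greene, W. H. (1981). On the asymptotic bias of the ordinary least squares estimator of the Tobit model. *Econometrica*, 49, 505–513.

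Greenshtein, E., & Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.

Jacobson, T., & Zou, H. (2023). High-dimensional censored regression via the penalized Tobit likelihood. *Journal of Business & Economic Statistics*, 42, 286–297.

Jiang, W., & Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37, 1647–1684.

Khan, S., & Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78, 2021–2042.

Ma, S., & Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112, 410–423.

Polyanskiy, Y., Suresh, A. T., & Wu, Y. (2017). Sample complexity of population recovery. *Conference on Learning Theory*.

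Polyanskiy, Y., & Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Ransford, T. (1995). *Potential theory in the complex plane*. Cambridge University Press.

Saff, E. B., & Totik, V. (1997). *Logarithmic potentials with external fields*. Springer.

Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). American Mathematical Society.

Tai, W. M., & Aragam, B. (2023). Learning mixtures of Gaussians with censored data. arXiv:2305.04127.

Tobin, J. (1958). Estimation of relationships for limited dependent variables. *Econometrica*, 26, 24–36.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Wu, Y., & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 1981–2007.

Zhang, Y., Wang, J., & Zhang, W. (2024). Variable selection and subgroup analysis for high-dimensional censored data. *Statistical Theory and Related Fields*. doi:10.1080/24754269.2024.2327113.

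## Appendix

The positive constants $c,C$ may change from line to line. They may depend on the constants in the conditions and on fixed auxiliary numbers such as $\kappa$ and $\eta$. They do not depend on $n,p,s,K,G$ or $\beta$.

### A.1 Proof of Proposition 3.1

**Step (i): reduction to one covariate.** Gaussian integration by parts gives $E(xy)=\beta P(y>0)$, as in Greene (1981), and $P(y>0)\ge c$ over both classes. The coordinates of $xy$ are uniformly sub-exponential. By Bernstein's inequality, their averages all have error at most $C\{\log(np)/n\}^{1/2}$ with probability at least $1-2/n$.

Keeping the $s$ largest entries at most doubles this bound and leaves at most $2s$ nonzero errors. Since $\varsigma$ is the distance from $\beta$ to the line through $\hat{\mathbf e}$, we obtain $\varsigma^2\le Cs\log(np)/n=o(1)$.

Condition on a first subsample for which this holds, and put $b=\hat{\mathbf e}^\top\beta$. Then $|b|\ge\tau-\varsigma$, and the remaining pairs $(t_i,y_i)$ follow model (1) with one covariate, slope $b$ and intercept law $G^*$. Moreover,

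$$\int e^{\mu^2/(2v_1)}dG^*=(1-\varsigma^2/v_1)^{-1/2}\int e^{\mu^2/\{2(v_1-\varsigma^2)\}}dG.\tag{A1}$$

For large $n$ this is at most $2L$ in the sub-Gaussian case and at most $C$ in the bounded case. By (2), $f_{G^*}(r)\le Ce^{-(1-\rho_1)r^2/2}$.

The estimator $\hat b$ is a truncated ratio of sample means, with $E(ty)=bE(d)$ and $E(d)\ge c$. Hence $\delta=|\hat b-b|$ satisfies $E\delta^2\le C/n$. Let $\mathcal A$ also require $\delta\le\eta$, for a small fixed $\eta$ chosen below. Then $P(\mathcal A^c)\le C/n$.

**Step (ii): pointwise error.** Condition also on $\hat b$, and write $z=w^{-2}$. On $\{d=1\}$, the residual $\hat r$ has sub-density

$$\int\phi(t)\,I(r+\hat bt>0)\,f_{G^*}\{r+(\hat b-b)t\}\,dt.$$

The last factor is at most $C\exp\{-(1-\rho_1-\delta)r^2/2+\delta t^2/2\}$. So the sub-density is at most $Ce^{-(1-\rho_1-\delta)r^2/2}$, with an additional factor $e^{-(1-\delta)r^2/(2\hat b^2)}$ when $r<0$.

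Negative residuals are used only if $\tau>0$. In that case $|\hat b|\ge\tau-2\eta$ for large $n$, and $\Phi(r/|\hat b|)\ge c(1+|r|)^{-1}e^{-r^2/(2\hat b^2)}$. The integrand of $E|S_i|^2$ is therefore bounded by a polynomial in $|r|$ times

$$\exp\Big[-r^2\Big\{\operatorname{Re}z-\frac{1+\rho_1+\delta}2-\frac{1+\delta}{2\hat b^2}I(r<0)\Big\}\Big].$$

We have $(\rho_1-\rho)/2<a_\pm(1/\kappa-1)$. A small enough $\eta$ thus gives $E|S_i|^2\le C$ for $\operatorname{Re}z\ge a_\pm/\kappa$.

Let $P$ and $P'$ be the laws of $(t,y)$ with slopes $b$ and $\hat b$. The same second moment bound holds under $P'$, and (5) gives $E_{P'}S_i=w^2H_{G^*}(w)$. By the Cauchy–Schwarz inequality,

$$|E_PS_i-E_{P'}S_i|^2\le2(E_P|S_i|^2+E_{P'}|S_i|^2)\int(\sqrt{dP}-\sqrt{dP'})^2\le C\delta^2.$$

The last step bounds the squared Hellinger distance by the Kullback–Leibler divergence, which is at most $\delta^2/2$ by data processing. Hence $Y_\pm(z)=w^2\{\hat H(w)-H_{G^*}(w)\}$ has conditional second moment at most $C(1/n+\delta^2)$.

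**Step (iii): uniformity.** The set $\kappa\Lambda_\pm\setminus\{0\}$ corresponds to $\operatorname{Re}z\ge a_\pm/\kappa^2$. Since $Y_\pm$ is analytic, the mean value inequality on discs of fixed radius gives

$$\sup_{\operatorname{Re}z\ge a_\pm/\kappa^2}|z^{-2}Y_\pm(z)|^2\le C\iint_{\operatorname{Re}z>a_\pm/\kappa}|z|^{-4}|Y_\pm(z)|^2.$$

The weight $|z|^{-4}$ has finite area integral there. Taking expectations completes the proof. ∎

### A.2 Auxiliary results

We use four standard facts. For the first three, see Ransford (1995, Chapters 4–5) and Saff and Totik (1997, Sections I.6 and II.5). For the fourth, see Szegő (1975, Section 3.4).

**(F1)** Since $\Lambda$ is a nondegenerate continuum with connected complement, $g$ and $u$ are continuous, and $g>0$ and $u<1$ off $\Lambda$. There are probability measures $\sigma,\sigma'$ on $\Lambda$ and constants $c_1\in\mathbb R$, $c_2>0$ with

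$$g(w)=c_1+\int\log|w-\zeta|\,d\sigma(\zeta),\qquad u(w)=-c_2\int\log|\psi_\zeta(w)|\,d\sigma'(\zeta).$$

Here $\psi_\zeta$ maps $D$ conformally onto the unit disc and sends $\zeta$ to $0$. Both integrals are jointly upper semicontinuous in the point and the measure, under weak convergence of probability measures on $\Lambda$ (the principle of descent).

**(F2)** A polynomial $T$ of degree at most $d$ satisfies $|T(w)|\le e^{d\,g(w)}\max_\Lambda|T|$.

**(F3)** If $h$ is analytic on $D$, with $|h|\le1$ on $D$ and $|h|\le\delta\le1$ on $\Lambda$, then $|h(w)|\le\delta^{u(w)}$.

**(F4)** A positive measure with finite moments has a $K$-point Gauss quadrature. This is a positive measure with at most $K$ atoms, in the convex hull of the support, with the same moments of orders below $2K$. Its even moments are no larger than the original ones, since $\mu^{2j}$ lies above its Hermite interpolant at the nodes.

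Stirling's formula also gives

$$\log\gamma_j=\tfrac12j\log j+O(j),\qquad\gamma_i/\gamma_j\le C^j\,i^{-(j-i)/2}\quad(1\le i\le j).\tag{A2}$$

**Lemma A.1:** *If $\nu$ is supported on at most $N$ points of $[-M,M]$, then $|q_j(\nu)|\le(1+2M)^j\max_{i<N}|q_i(\nu)|$ for $j\ge N$.*

*Proof.* Interpolate $\mu^j$ at $N$ points containing the support, using Newton's formula. The divided difference of order $i$ is at most $\binom jiM^{j-i}$ in absolute value. The absolute coefficients of the corresponding Newton product sum to at most $(1+M)^i$. So the absolute coefficients of the interpolant sum to at most $(1+2M)^j$. Now integrate against $e^{-\mu^2/2}d\nu$. ∎

**Lemma A.2:** *Let $a_->1$, and let $U\subset D$ be an open neighbourhood of $\Lambda$. There is $\eta_0>0$ with the following property. Let $G_0,G_1$ belong to $\mathcal P_\infty$, or to $\mathcal Q_\infty$, and put $\nu=G_1-G_0$. Suppose that*

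$$\sup_U|H_\nu|\le Cn^{-1/2},\qquad f_{G_0}(r)\ge ce^{-(1-\rho+\eta_0)r^2/2}\ \text{ for all }r.$$

*Then, for large $n$ and a known $\beta$ of norm $\tau$, the minimax risk and the minimax regret over $\{G_0,G_1\}$ are at least*

$$c\,\{|H_\nu(-1)|-Cn^{-1/2}\}_+^2.$$

*This bound persists if each $G_i$ is replaced by a law $\tilde G_i$ in the class with the same mean and with $\|f_{\tilde G_i}-f_{G_i}\|_\infty\le n^{-3}$.*

*Proof.* Choose $a'_+\in(\rho,a_+)$ and $a'_-\in(1,a_-)$ so that the lobes with these parameters lie in $U$. Put $\eta_0=\min_\pm(a_\pm-a'_\pm)$.

By the Schwarz lemma, $|H_\nu(w)-H_\nu(0)|\le Cn^{-1/2}|w|$ on $U$. By (5), the Laplace transform of $t\mapsto F_\nu(\pm\sqrt{2t})-H_\nu(0)$ is

$$z^{-1}\{H_\nu(\pm z^{-1/2})-H_\nu(0)\}.$$

This is $O(n^{-1/2}|z|^{-3/2})$ on the line $\operatorname{Re}z=a'_\pm$. Laplace inversion gives

$$|f_\nu(\pm r)|\le Cn^{-1/2}e^{(a'_\pm-1)r^2/2},\qquad r\ge0.\tag{A3}$$

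Let $\xi=-x^\top\beta\sim N(0,\tau^2)$ be the censoring threshold of the residual, and put $\Psi_\nu(\xi)=\int_{-\infty}^\xi f_\nu$. The chi-square divergence for one observation is

$$\chi^2=\int\frac{f_\nu(r)^2}{f_{G_0}(r)}P(\xi<r)\,dr+E\frac{\Psi_\nu(\xi)^2}{\Psi_{G_0}(\xi)}.$$

For $r<0$ we have $P(\xi<r)\le e^{-r^2/(2\tau^2)}$. By (A3), the first integrand is thus at most $Cn^{-1}e^{-\eta_0r^2/2}$ on the whole line.

Since $\nu$ has mass zero, $\Psi_\nu(\xi)=-\int_\xi^\infty f_\nu$. For $\xi\ge0$ this is $O(n^{-1/2})$, because $a'_+<1$, and $\Psi_{G_0}(\xi)\ge c$. For $\xi<0$,

$$|\Psi_\nu(\xi)|\le Cn^{-1/2}(1+|\xi|)e^{(a'_--1)\xi^2/2},\qquad\Psi_{G_0}(\xi)\ge\frac{c\,e^{-(1-\rho+\eta_0)\xi^2/2}}{1+|\xi|}.$$

The same comparison of exponents bounds the second term by $C/n$.

Thus $\chi^2\le C/n$, and the two sample laws satisfy $\int\min(dP_0^n,dP_1^n)\ge\frac12e^{-n\chi^2}\ge c$. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) bounds the risk below by $c\,m(\nu)^2$. Since $1\in U$, identity (3) gives the stated bound.

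The regret for subject $i$ equals $E(\hat\mu_i-\mu_i^B)^2$. Because $\int\mu\,\phi(r-\mu)\,dG=rf_G(r)+f_G'(r)$, a censored subject has

$$\mu_i^B=\frac{m(G)-\int_{\xi_i}^\infty rf_G(r)\,dr+f_G(\xi_i)}{\Psi_G(\xi_i)}.\tag{A4}$$

For $\xi_i\in[0,1]$, the numerator is bounded and the denominator is at least $c$. By (A3), the values of (A4) under $G_0$ and $G_1$ then differ by at least $|m(\nu)|-Cn^{-1/2}$.

We have $P(\xi_i\in[0,1])\ge c$. Given such an $x_i$, censoring has probability at least $c$ under both laws. Conditioning on $x_i$ and $y_i=0$, and applying the two-point inequality to the other $n-1$ observations, proves the regret bound.

For the last assertion, all densities have uniformly Gaussian tails, so $\int(1+|r|)|f_{\tilde G_i}-f_{G_i}|\le Cn^{-2}$. The sample laws change by $O(1/n)$ in total variation, and (A4) changes by $O(n^{-2})$ for $\xi_i\in[0,1]$. ∎

**Lemma A.3:** *Let $a_->1$ and $\eta>0$. There are $N_0>0$, an open set $U$ with $\Lambda\subset U\subset D\cap\{|w|<2\}$, and functions $h_l$, $l\ge2$, that are real on $[-1,1]$ and satisfy*

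$$\int_{-1}^1h_l(w)(1-w^2)^{-1/2}dw=0.\tag{A5}$$

*(a) If $v=0$, then $h_l$ is a polynomial of degree $lN_0+1$, and*

$$\sup_U|h_l|\le C,\qquad|h_l(-1)|\ge c\,l^{-1}(\lambda e^{-\eta})^{lN_0}.$$

*(b) If $v>0$, there is $\rho_0\in(0,\rho)$ such that $h_l$ is analytic with $|h_l(w)|\le C(1+|w|)^{-2}$ on $\{\operatorname{Re}(w^2)<1/\rho_0\}$, and*

$$\sup_U|h_l|\le Ce^{-lN_0},\qquad|h_l(-1)|\ge c\,l^{-1}e^{-(\omega+\eta)lN_0}.$$

*Proof.* Approximate the relevant measure in (F1) weakly by uniform measures on $j$ points $\zeta_1,\dots,\zeta_j$ of $\Lambda$. Put $B_j(w)=e^{jc_1}\prod_i(w-\zeta_i)$ in case (a) and $B_j=\prod_i\psi_{\zeta_i}$ in case (b).

Since $-1\notin\Lambda$, the quantity $j^{-1}\log|B_j(-1)|$ tends to $\log\lambda$ in case (a) and to $-\omega/c_2$ in case (b). By (F1) and compactness, the upper limit of $j^{-1}\log\max_\Lambda|B_j|$ is at most $0$ and $-1/c_2$, respectively.

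Fix a large $j$ and let $B(w)=B_j(w)\overline{B_j(\bar w)}$, which is nonnegative for real $w$. In case (a), multiplying by a positive constant gives a polynomial of degree $N_0=2j$ with

$$\max_\Lambda|B|<1,\qquad B(-1)>(\lambda e^{-\eta})^{N_0}.$$

In case (b), $|B|\le1$ on $D$, and for some $N_0>0$,

$$\max_\Lambda|B|<e^{-N_0},\qquad B(-1)>e^{-(\omega+\eta)N_0}.$$

In this case replace $B(w)$ by $B(\theta w)$ with $\theta<1$ close to one. The strict inequalities persist, and $B$ is now defined on $\{\operatorname{Re}(w^2)<1/\rho_0\}$ with $\rho_0=\theta^2\rho$. In both cases the bound on $\Lambda$ holds on a neighbourhood $U$.

Put $W=1$ in case (a). In case (b), put $W(w)=(w_*-w)^{-3}$ with $w_*=1+\rho_0^{-1/2}$. Define

$$h_l(w)=(w-w_l)W(w)B(w)^l,$$

where $w_l$ is the mean of the density proportional to $WB^l(1-w^2)^{-1/2}$ on $(-1,1)$. This gives (A5) and the upper bounds.

On $[-1,-1+2/l]$, the function $WB^l$ varies by a bounded factor. The weight $(1-w^2)^{-1/2}$ has comparable integrals over the two halves of this interval. The density therefore puts mass at least $c$ to the right of $-1+1/l$. Hence $w_l+1\ge c/l$, which gives the lower bounds. ∎

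### A.3 Proof of Theorem 4.1

**Step (i): upper bound.** For $|w|\le2$, the second derivative of $\mu\mapsto J(\mu w)e^{-\mu^2/2}$ is bounded by $Ce^{C\mu^2}$. Taylor's formula and (C2) give $\|H_{G^*}-H_G\|_\kappa\le C\varsigma^2\le Cn^{-1/2}$ on $\mathcal A$.

Put $\nu=\hat G-G$ and $\delta=\|H_\nu\|_\kappa$. Proposition 3.1 and the definition of $\hat G$ yield $E\{\delta^2I(\mathcal A)\}\le C/n$.

Fix $\eta\in(0,1)$. Let $T$ be the Taylor polynomial of $H_\nu$ of degree $d=\lceil(1+\eta)k\rceil$, and put $\Delta=\max_{|w|\le2}|H_\nu-T|$. Applying (F2) to $w^6T(w)$ on $\kappa\Lambda$ gives

$$|w^6T(w)|\le(\delta+8\Delta)\,e^{(d+6)g(w/\kappa)}.\tag{A6}$$

If $k=\log n/\log\log n$, then (6) and (A2) give $\Delta\le\sum_{j>d}C^j/\gamma_j\le n^{-1/2}$ for large $n$.

If $k=2K$, then $\nu$ has at most $k$ atoms. By (A6) and Cauchy's estimate on the unit circle, $|q_i(\nu)|\le C^k\gamma_k(\delta+\Delta)$ for $i<k$. Lemma A.1 and (A2) now give

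$$\Delta\le(\delta+\Delta)\sum_{j>d}C^j\frac{\gamma_k}{\gamma_j}\le(\delta+\Delta)\sum_{j>d}(Ck^{-\eta/4})^j\le\frac{\delta+\Delta}2$$

for large $k$. Hence $\Delta\le\delta$.

In both cases, evaluate (A6) at $\pm1$ and use (3) and $g(1/\kappa)=0$. The error off $\mathcal A$ is bounded, so

$$R_n(\mathcal P_K)\le Cn^{-1}e^{2(d+6)g(-1/\kappa)}.$$

Letting $k\to\infty$, and then $\eta\downarrow0$ and $\kappa\uparrow1$, gives $\limsup\{nR_n(\mathcal P_K)\}^{1/k}\le\lambda^2$.

**Step (ii): lower bound.** Comparing point masses at $0$ and $n^{-1/2}$ gives $R_n\ge c/n$. This suffices when $\tau\ge1$, because then $\lambda=1$.

Let $\tau<1$ and $0<\eta<\min(1/4,\log\lambda)$. Let $N$ be the largest even integer not exceeding $k$. In Lemma A.3(a), take the largest $l$ with $d=lN_0+1\le(1-\eta)N$. Write

$$h(w)=n^{-1/2}h_l(w)=\sum_{j<N}q_jw^j/\gamma_j.$$

Cauchy's estimate on a disc in $U$ gives $\max_j|q_j|\le C^Nn^{-1/2}\gamma_d$. Since $d\log d\le(1-\eta)\log n$, this is at most $C^Nn^{-\eta/2}$.

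Let $\alpha$ be the signed measure on $N$ equally spaced points from $-M$ to $M$ whose moments are $q_0,\dots,q_{N-1}$. The absolute coefficients of the $i$th Lagrange polynomial sum to at most

$$\frac{\{(1+M)(N-1)/(2M)\}^{N-1}}{i!\,(N-1-i)!}\le C^N.$$

So $\alpha$ has total variation at most $C^Nn^{-\eta/2}$, which tends to zero.

Take any law $G^\circ$ on $[-M,M]$. Let $A_0$ and $A_1$ be the $N/2$-point Gauss quadratures of $e^{-\mu^2/2}G^\circ+\alpha^-$ and $e^{-\mu^2/2}G^\circ+\alpha^+$. Put $\tilde G_i=e^{\mu^2/2}A_i$. These measures have at most $K$ atoms each, and their masses lie in $[c,C]$.

The difference $\tilde\nu=\tilde G_1-\tilde G_0$ has at most $N$ atoms and satisfies $q_j(\tilde\nu)=q_j$ for $j<N$. By Lemma A.1 and (A2), for large $N$,

$$\max_{|w|\le2}|H_{\tilde\nu}-h|\le n^{-1/2}\sum_{j\ge N}C^j\frac{\gamma_d}{\gamma_j}\le n^{-1/2}\sum_{j\ge N}(Cd^{-\eta/2})^j\le n^{-1/2}.$$

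By (4) and (A5), the two masses differ by at most $n^{-1/2}$. The normalized laws $G_i=\tilde G_i/\tilde G_i(\mathbb R)\in\mathcal P_K$ therefore satisfy

$$H_{G_1-G_0}=h/\tilde G_1(\mathbb R)+O(n^{-1/2})\quad\text{on }|w|\le2.$$

Also $f_{G_0}(r)\ge\phi(|r|+M)$, so Lemma A.2 applies. It bounds both the risk and the regret below by

$$cn^{-1}\{c\,l^{-1}(\lambda e^{-\eta})^{lN_0}-C\}_+^2.$$

Since $lN_0=(1-\eta)k+O(1)$ and $\eta$ is arbitrary, the limit in part (i) follows.

For part (ii), the constants above do not depend on $G^\circ$. Fix a large $K$ and $G^\circ\in\mathcal P_K$, so that $N=2K$ for large $n$. Any weak limit of $A_i$ has at most $K$ atoms and shares its moments of orders below $2K$ with $e^{-\mu^2/2}G^\circ$. The two measures coincide, by the nonvanishing of Vandermonde determinants. Hence $G_0,G_1\in V$ for large $n$, which proves part (ii).

**Step (iii): the constant.** By (F1), $\lambda>1$ exactly when $-1\notin\Lambda$, that is, when $\tau<1$.

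For $\tau=0$, the map $\zeta=1/w$ sends the complement of $\Lambda$ in the sphere onto the region $\Omega$ to the left of the right branch of $\operatorname{Re}(\zeta^2)=1/2$. On the strip $|\operatorname{Im}t|<3\pi/4$, the function $-\cosh t$ maps onto $\Omega$, and $\cosh(2t/3)$ maps onto the right half-plane. Each identifies only $t$ with $-t$. Together they define a conformal map of $\Omega$ onto that half-plane.

The point $w=-1$ corresponds to $t=0$ and is sent to $1$. The point $w=\infty$ corresponds to $t=i\pi/2$ and is sent to $1/2$. The Green function of the half-plane gives

$$g(-1)=\log\frac{1+1/2}{1-1/2}=\log3.\qquad∎$$

### A.4 Proof of Theorem 4.2

**Step (i): upper bound.** By (A1), $G^*$ is admissible in Step 4 of Algorithm 1 on $\mathcal A$. Put $\nu=\hat G-G^*$ and $\delta=\min(1,\|H_\nu\|_\kappa)$. Then $E\{\delta^2I(\mathcal A)\}\le C/n$.

Since $\kappa^2/\rho<1/\rho_1$, bound (2) gives $|H_\nu(w)|\le C(1+|w|)$ on $\kappa D$. Hence

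$$h(w)=w^6H_\nu(w)(1+\rho^{-1/2}-w)^{-7}$$

is bounded by $C$ on $\kappa D$ and by $C\delta$ on $\kappa\Lambda$. By (F3) and (3), $|m(\nu)|\le C\delta^{u(-1/\kappa)}$.

We have $m(G^*)=m(G)$, and the error off $\mathcal A$ is bounded. Jensen's inequality therefore gives $R_n\le Cn^{-u(-1/\kappa)}$. Now let $\kappa\uparrow1$.

If $\tau^2>1+v$, then $u(-1/\kappa)=1$ for $\kappa$ close to one. By (F1), $\omega<1$ exactly when $\tau^2<1+v$. Since $R_n\ge c/n$ as before, it remains to prove the lower bound when $\tau^2<1+v$.

**Step (ii): inverting the transform.** Apply Lemma A.3(b) with $l=\lceil\log n/(2N_0)\rceil$, and now put $h=h_l$. Then

$$\sup_U|h|\le Cn^{-1/2},\qquad|h(-1)|\ge c\,n^{-(\omega+\eta)/2}/\log n.\tag{A7}$$

Take $\eta_0$ from Lemma A.2 for this $U$. Choose $\rho'$ with $\max(\rho_0,\rho-\eta_0)<\rho'<\rho$, and put $v'=\rho'/(1-\rho')<v$.

Let $\Gamma_+$ and $\Gamma_-$ be the right and left branches of $\operatorname{Re}(\zeta^2)=1/\rho'$, oriented upwards and downwards respectively. Let $\nu$ have density

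$$\frac{d\nu}{d\mu}=\pm\sqrt{\frac2\pi}\,\frac1{2\pi i}\int_{\Gamma_\pm}h(\zeta)e^{-(\zeta^2-1)\mu^2/2}\,d\zeta\qquad(\pm\mu>0).$$

This density is real, because $h(\bar\zeta)=\overline{h(\zeta)}$. The decay of $h$ bounds its absolute value by $Ce^{-\mu^2/(2v')}$.

For $|w|<1$ and $\zeta\in\Gamma_\pm$, termwise integration of the series for $J$ gives

$$\int_{\pm\mu>0}J(\mu w)e^{-\zeta^2\mu^2/2}\,d\mu=\pm\frac{\sqrt{\pi/2}}{\zeta-w}.$$

Fubini's theorem and Cauchy's formula then give $H_\nu=h$ on the unit disc, and hence on $D$. The arcs at infinity contribute nothing because $h(\zeta)=O(|\zeta|^{-2})$. By (4) and (A5), $\nu$ has mass zero.

Let $G_0$ put mass $1-t$ at zero and distribute the remaining mass $t$ as $N(0,v')$. Put $G_1=G_0+ct\nu$. For small fixed $t,c>0$, both are laws in $\mathcal Q_\infty$, and $f_{G_0}(r)\ge ce^{-(1-\rho')r^2/2}$. By Lemma A.2 and (A7), for $\eta<1-\omega$ both the risk and the regret are at least $c\,n^{-\omega-\eta}/\log^2n$.

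**Step (iii): finitely many subgroups.** Replace $G_i$ by its Gauss quadrature $\tilde G_i$ with $K_1=\lceil C_0\log n\rceil\le K$ points. By (F4), $\tilde G_i\in\mathcal Q_K$ and the mean is unchanged.

The difference of the characteristic functions of $G_i$ and $\tilde G_i$ is entire. It is bounded by $2Le^{v|\zeta|^2/2}$ and vanishes to order $2K_1$ at zero. Put $R=(2K_1/v)^{1/2}$. The Schwarz lemma on $|\zeta|\le R$ bounds the difference by $2Le^{-K_1}$ for $|\zeta|\le R/e$. Fourier inversion gives

$$\|f_{\tilde G_i}-f_{G_i}\|_\infty\le C\{e^{-K_1}+e^{-R^2/(2e^2)}\}\le n^{-3}$$

for large $n$, if $C_0=C_0(v)$ is large enough. The last assertion of Lemma A.2 transfers the bound to $\mathcal Q_K$. Letting $\eta\downarrow0$ completes the proof. ∎

### A.5 Proof of Theorem 4.3

Part (i) was proved above, since Lemma A.2 bounds both the risk and the regret. For part (ii), it suffices to show that, when $\beta=0$,

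$$\mathrm{Reg}_n\le CR_{n-1}+(\log n)^C/n.\tag{A8}$$

Write $f=f_G$. Uniformly over either class, $ce^{-r^2}\le f(r)\le Ce^{-cr^2}$. For $y_i>0$ the Bayes rule is $y_i+f'(y_i)/f(y_i)$. Jensen's inequality, used as in Jiang and Zhang (2009), gives

$$e^{\{f'(r)/f(r)\}^2/2}\le E\{e^{(\mu-r)^2/2}\mid\mu+\epsilon=r\}=\frac1{\sqrt{2\pi}f(r)}.$$

Hence $|f'(r)/f(r)|\le C(1+|r|)$.

Put $\ell=\lceil\log n\rceil$, and divide $[0,\ell]$ into intervals of length $1/\ell$. On each interval $f$ varies by a bounded factor. On each, let $\hat f$ be the orthogonal series density estimator with Legendre polynomials of degree at most $\ell$. Its coefficients are averages over the $n-1$ observations other than $y_i$, with censored observations contributing zero.

The orthonormal basis functions and their derivatives are bounded by $\ell^C$. Thus $\hat f(r)$ and $\hat f'(r)$ have variance at most $\ell^Cf(r)/n$.

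The function $f$ is entire and satisfies $|f|\le1$ on $|\operatorname{Im}r|\le1$. Its Taylor polynomial of degree $\ell$ therefore approximates $f$ and $f'$ on each interval to within $C\ell^{2-\ell}$. The projection reproduces this polynomial, so both biases are $O(n^{-2})$.

For $0<y_i\le\ell$, use $y_i+\hat f'(y_i)/\hat f(y_i)$, with the ratio truncated to $[-\ell^2,\ell^2]$ and set to zero if undefined. It differs from the Bayes rule by at most

$$C\ell^2\min\{1,\ (|\hat f-f|+|\hat f'-f'|)/f\}.$$

Its contribution to the regret is at most

$$\ell^C\int_0^\ell\{n^{-1}+\min(f,\ n^{-4}/f)\}\,dr\le\ell^C/n.$$

For $y_i>\ell$, use $y_i$. This contributes at most $C\int_\ell^\infty(1+r)^2f(r)\,dr=o(1/n)$.

For $y_i=0$, formula (A4) reads $\{m(G)-Ey+f(0)\}/P(y=0)$. Using the other $n-1$ observations, substitute a nearly minimax estimator of $m(G)$, the sample mean, $\hat f(0)$ and the censored fraction. Truncate the last from below at $\inf_GP(y=0)>0$. This contributes at most $CR_{n-1}+\ell^C/n$, which proves (A8).

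Finally, $(\log n)^C=\exp\{o(\log n/\log\log n)\}$. Theorems 4.1 and 4.2, with $\tau=\bar\tau=0$ and $p=s=1$, now give part (ii). ∎
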